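# Unique Equivariance Through Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is uniquely $G$-equivariant if it respects the permutations in $G$ and no others. Ravanbakhsh, Schneider and Póczos designed a single parameter-sharing layer with this aim for semi-regular actions. We achieve unique equivariance for every permutation group that is the symmetry group of some function, using any continuous non-polynomial nonlinearity, and we determine its worst-case cost at every depth. With $N$ inputs, one output and $L$ hidden layers, the optimal width is $(\Theta(\kappa))^N$, where a power tower of $L$ copies of $\kappa$ equals $N$. Having $M$ outputs multiplies this by at most $M$. For fixed $L\ge2$ the optimum is $((1+o(1))\kappa)^N$. Thus a second hidden layer lowers the base of the exponential from $N/e$ to $\log N/\log\log N$, and $\log^*N-O(1)$ layers are necessary and sufficient to make the base constant.

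---

Tying the weights of a network forces symmetries on the function it computes. It can also force symmetries that were never requested, and the network then confuses inputs that it should tell apart. Ravanbakhsh, Schneider and Póczos (2017) introduced *unique* equivariance to exclude this. Their Theorem 2.1 identifies the symmetries of one layer with the automorphisms of its colored bipartite graph, and their Theorem 3.3 designs such a graph when the group is semi-regular on both inputs and outputs. Other groups may need hidden units. **How many hidden units does it take to have exactly the symmetries we ask for, and how does this number depend on depth?**

Equivariance by weight tying goes back at least to Wood and Shawe-Taylor (1996) and includes group convolution (Cohen and Welling, 2016). For arbitrary groups, the best guarantees we know of at bounded depth come from universality theorems. Maron et al. (2019) use tensor layers of order up to $N(N-1)/2$, and show that the alternating group $A_N$ needs order at least $(N-2)/2$. Ravanbakhsh (2020) uses one hidden layer made of regular orbits, each with $|G|$ units. Both constructions have $N^{\Omega(N)}$ units in the worst case. Shahverdi et al. (2026) show that identifiable equivariant networks are equivariant layer by layer, but do not address their size.

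In combinatorics, every permutation group is induced by the automorphism group of some larger graph (Bouwer, 1969), and a graph with automorphism group $A_N$ has exponentially many vertices (Liebeck, 1983). Support theorems for symmetric circuits (Dawar and Wilsenach, 2021) similarly give lower bounds of the form $2^{\Omega(N)}$ that do not depend on depth. Dawar et al. (2026) prove depth hierarchies in the different model of symmetric algebraic circuits.

The *new contribution* here is a pair of matching upper and lower bounds for every depth. The upper bound covers all groups and already has size $N^{o(N)}$ with two hidden layers. It rests on a structure theorem: *every permutation group of degree $N$ has a subgroup of index $2^{O(N)}$ that is assembled from alternating groups by direct and wreath products*. The lower bound is superexponential at every fixed depth, and it allows arbitrary permutation actions on the hidden layers.

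Section 1 identifies the groups for which the question makes sense. Section 2 states the main theorem. Section 3 gives the design and shows that it is optimal. Proofs are in Appendix A, and the classical facts they use are stated in Appendix B.

## 1. Group Action and Unique Equivariance

Write $[N]=\{1,\dots,N\}$. A permutation $\pi\in S_N$ acts on $x\in\mathbb R^N$ by $(\pi x)_{\pi i}=x_i$, and on functions $f:\mathbb R^N\to\mathbb R$ by $(\pi f)(x)=f(\pi^{-1}x)$. For $\phi:\mathbb R^N\to\mathbb R^M$ put

$$\mathrm{Eq}(\phi)=\{(\pi,\tau)\in S_N\times S_M:\ \phi(\pi x)=\tau\phi(x)\text{ for all }x\}.$$

In terms of components, $(\pi,\tau)\in \mathrm{Eq}(\phi)$ means that $\phi_{\tau o}=\pi\phi_o$ for all $o\in[M]$. We call $\phi$ **uniquely $G$-equivariant** if $\mathrm{Eq}(\phi)=G$. When $M=1$ we regard $G$ as a subgroup of $S_N$.

**Definition 1.1.** For $G\le S_N\times S_M$ let $G_0=\{\tau:(1,\tau)\in G\}$. The group $G$ is **admissible** if $G_0$ is the full product of the symmetric groups on its orbits.

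Every group that acts faithfully on the inputs is admissible, since then $G_0$ is trivial.

**Observation 1.1.** *If some function is uniquely $G$-equivariant, then $G$ is admissible.*

> **Example 1.1 (Repeated Outputs).** Let $\mathbb Z_6$ shift three inputs and six outputs cyclically. Outputs 1 and 4 of an equivariant function coincide, so exchanging just these two is an extra symmetry. This group is not admissible. It is the reverse convolution example of Ravanbakhsh et al. (2017), so their semi-regular guarantee also needs admissibility.

> **Example 1.2 (Alternating Group).** Let $N\ge3$ and let $\sigma$ be strictly monotonic. If a single unit $\sigma(\sum_i w_ix_i)$ is $A_N$-invariant, then its weights are all equal and it is $S_N$-invariant. So $A_N$ is admissible but requires hidden units.

## 2. Width and Depth of a Network

**Definition 2.1.** A **$G$-network of depth $L$** consists of finite $G$-sets $V_0=[N],V_1,\dots,V_L,V_{L+1}=[M]$, with weights between consecutive layers and biases that satisfy $W_{gv,gu}=W_{v,u}$ and $b_{gv}=b_v$ for all $g\in G$. Its pre-activations are

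$$z_v=b_v+\sum_{i\in V_0}W_{v,i}\,x_i\quad(v\in V_1),\qquad z_v=b_v+\sum_{u\in V_{j-1}}W_{v,u}\,\sigma(z_u)\quad(v\in V_j,\ j\ge2).$$

It computes $\phi=(z_o)_{o\in[M]}$. Its **width** is $\max_{1\le j\le L}|V_j|$, counting all channels.

Induction on the layer gives $z_{gv}=gz_v$, so $G\le\mathrm{Eq}(\phi)$. Applying a strictly monotonic function to the outputs would not change $\mathrm{Eq}(\phi)$.

Let $w_L(G)$ be the least width of a uniquely $G$-equivariant $G$-network of depth $L$, and let

$$w_L(N)=\max_{G\le S_N}w_L(G).$$

Define power towers by $\mathrm{tow}_0(\lambda)=1$ and $\mathrm{tow}_{j+1}(\lambda)=\lambda^{\mathrm{tow}_j(\lambda)}$. For $N\ge 2$ and $L\ge1$, let $\kappa_L(N)>1$ be the unique solution of $\mathrm{tow}_L(\kappa)=N$.

**Theorem 2.1.** *Let $\sigma$ be continuous and not a polynomial, and write $\kappa=\kappa_L(N)$.*

1. *For every admissible $G\le S_N\times S_M$ and every $L\ge1$, there is a uniquely $G$-equivariant $G$-network of depth $L$ and width at most $M\,w_L(N)$.*
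2. *There are absolute constants $C$ and $N_0$ such that for all $N\ge N_0$ and all $L\ge1$,*
$$\tfrac12(\kappa/e)^N\le w_L(A_N)\le w_L(N)\le(C\kappa)^N.$$
3. *If $L\ge2$ and $\kappa\to\infty$, then both $w_L(A_N)$ and $w_L(N)$ equal $((1+o(1))\kappa)^N$.*

Write $\log^{(j)}$ for the $j$-fold natural logarithm, and $\log^*N$ for the least $j$ with $\mathrm{tow}_j(e)\ge N$.

**Corollary 2.2.** *For each fixed $L\ge2$,*

$$w_L(N)=\left((1+o(1))\,\frac{\log^{(L-1)}N}{\log^{(L)}N}\right)^{N}.$$

*For $L=L(N)$, we have $w_L(N)=2^{O(N)}$ if and only if $L\ge\log^*N-O(1)$.*

**Choice of Weights.** Unique equivariance is witnessed by finitely many inequalities $\phi(\pi x)\ne\tau\phi(x)$, one for each $(\pi,\tau)\notin G$. In our architectures it therefore holds on a nonempty open set of tied parameters. If $\sigma$ is real analytic, it holds for almost all of them.

## 3. Structure Design

It is convenient to design the pre-activations first and tie the weights afterwards.

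**Observation 3.1.** *Let $F_1,\dots,F_L$ be finite $G$-invariant sets of functions on $\mathbb R^N$, and let $\phi$ be $G$-equivariant. Suppose that the members of $F_1$ are affine, that each member of $F_{j+1}$ is an affine function of $(\sigma(z))_{z\in F_j}$, and that each $\phi_o$ is an affine function of $(\sigma(z))_{z\in F_L}$. Then a $G$-network with hidden layers $V_j=F_j$ computes $\phi$.*

In Sections 3.1–3.4, $\sigma$ is continuous and not a polynomial. Until Section 3.4 we take $M=1$.

### 3.1 Marking a Subgroup

Fix the test input $x^*=(1,2,\dots,N)$.

**Definition 3.1.** A function $z$ **marks** $K\le S_N$ if $z$ is $K$-invariant and $(\pi z)(x^*)\ne z(x^*)$ for every $\pi\notin K$.

A function that marks $K$ has $\mathrm{Eq}(z)=K$. For example, if the $\gamma_i$ are linearly independent over $\mathbb Q$, then $\sum_{i\in S}\gamma_ix_i$ marks the pointwise stabilizer of $S$.

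The next statement describes what one more layer can mark. A *two-unit function* is a function of the form $\psi(t)=\gamma_1\sigma(a_1t+b_1)+\gamma_2\sigma(a_2t+b_2)$.

**Proposition 3.2.** *Let $z_1,\dots,z_q$ mark $K_1,\dots,K_q$, and let $K\le S_N$ satisfy $\bigcap_iKK_i=K$. Then there are two-unit functions $\psi_i$ such that $\sum_i\sum_{z\in Kz_i}\psi_i(z)$ marks $K$.*

Taking $q=1$ and a linear form that marks the trivial group gives the regular hidden layer of Ravanbakhsh (2020), with two channels.

**Corollary 3.3.** *Every $G\le S_N$ has $w_1(G)\le2|G|$.*

More generally, if a pre-activation marks some $H\le G$, then $2|G:H|$ units suffice to mark $G$. So we look for a large subgroup $H$ that is easy to mark.

### 3.2 Standard Subgroups

**Definition 3.2.** The **standard** permutation groups are those obtained, up to renaming points, by the following rules.

- The trivial group on any finite set is standard.
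- A direct product of standard groups, acting on the disjoint union of their domains, is standard.
- If $R$ is standard on $T\ne\emptyset$ and $m\ge3$, then $R\wr A_m=R^m\rtimes A_m$ is standard on $T\times[m]$.

The last rule creates a **node** with *degree* $m$, *domain* $T\times[m]$ and *blocks* $T\times\{j\}$. Each block carries its own copy of the nodes of $R$. Two nodes either have disjoint domains, or one lies within a block of the other. A standard group on $n$ points has at most $n$ nodes, and its order is the product of $|A_m|$ over its nodes.

> **Example 3.1 (Channels and Nested Sets).** If $R$ is trivial on $t$ points, then $R\wr A_m$ permutes $m$ items that have $t$ channels each. If $R=A_t$, it consists of even permutations of $m$ sets together with independent even permutations inside each set.

**Theorem 3.4.** *Every permutation group of degree $n$ has a standard subgroup of index at most $C_0^n$, where $C_0=16e^{16}$.*

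The proof repeatedly passes to subgroups with more orbits and treats linked alternating quotients by Scott's lemma, as in Kempe, Pyber and Shalev (2007). Pago (2023) also locates large alternating groups inside large permutation groups, for the purpose of circuit lower bounds. Here we need to retain all but a $2^{O(n)}$ factor of the order in one explicit subgroup.

Cutting the nodes of large degree into pieces gives the form of the theorem that we use.

**Corollary 3.5.** *Let $1\le\kappa\le\sqrt N$. Every $G\le S_N$ has a standard subgroup whose nodes have degree at most $\lceil N/\kappa\rceil$ and whose index is at most $(8C_0\kappa)^N$. As $\kappa\to\infty$, the index can be taken to be at most $((1+o(1))\kappa)^N$, uniformly in $G$.*

Membership in a standard group can be tested on short tuples. For a tuple $\alpha$ of distinct points with underlying set $S$, put

$$K(\alpha)=\mathrm{Alt}(S)\times\mathrm{Sym}([N]\setminus S).$$

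**Claim 3.6.** *Let $H\le S_N$ be standard with all node degrees at most $d$, where $d\ge2$. Then there is a set of at most $2N^2$ tuples $\alpha$, each of length at most $d$, such that $\bigcap_\alpha HK(\alpha)=H$.*

### 3.3 Tower Design

Let $L\ge2$, $N\ge2$ and $\kappa=\kappa_L(N)$. Set

$$d_j=\left\lceil \frac{N}{\mathrm{tow}_{L-j}(\kappa)}\right\rceil,\qquad\text{so that}\qquad 1=d_0<d_1\le\dots\le d_{L-1}=\lceil N/\kappa\rceil .$$

For $1\le j<L$ and a tuple $\alpha$ of length at most $d_j$, cut $\alpha$ into consecutive pieces of length $d_{j-1}$, the last of which may be shorter. Define

$$K_j(\alpha)=\bigcap_{\text{pieces }\beta}K(\beta)\ \le\ K(\alpha).\tag{1}$$

Layer $j<L$ of our design marks groups of the form $K_j(\alpha)$. Layer $L$ marks a standard subgroup $H$, and the output marks $G$. The lengths $d_j$ are chosen so that each layer needs about $\kappa^N$ units.

**Proposition 3.7.** *If $H\le G\le S_N$ and $H$ is standard with node degrees at most $\lceil N/\kappa\rceil$, then*

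$$w_L(G)\le\max\big\{\,2|G:H|,\ \ 8N^9\,15^{N/\kappa+1}\kappa^N\big\}.$$

> **Example 3.2 (Two Hidden Layers).** Let $G=A_N$ and $\kappa^\kappa=N$, and ignore rounding. Units in the first layer are indexed by tuples of length at most $N/\kappa$, of which there are at most about $N^{N/\kappa}=\kappa^N$. Units in the second layer are indexed by ordered partitions of $[N]$ into $\kappa$ equal parts, each part being ordered up to even rearrangement. There are again about $\kappa^N$ of these.

### 3.4 Multiple Outputs

For several outputs we build one scalar network for each output orbit, and then translate these networks by $G$.

**Proposition 3.8.** *If $G\le S_N\times S_M$ is admissible, then $w_L(G)\le M\,w_L(N)<\infty$.*

### 3.5 $G=A_N$

The alternating group shows that the tower design cannot be improved. Its output must distinguish the even orderings of $[N]$ from the odd ones. If the network is narrow, some unit in the preceding layer must do the same for a large subset, and so on down to the first layer, where units are affine.

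**Proposition 3.9.** *Let $\sigma:\mathbb R\to\mathbb R$ be arbitrary. Suppose that an $A_N$-network of depth $L$ and width $w$ computes a scalar function that is not $S_N$-invariant. Then $2w\ge(\kappa_L(N)/e)^N$, provided $N$ exceeds an absolute constant. If $L\ge2$ and $\kappa_L(N)\to\infty$, then $w\ge((1-o(1))\kappa_L(N))^N$.*

## 4. Conclusion

With hidden layers, parameter-sharing realizes exactly the symmetry groups that arbitrary functions can have, and the worst-case width is governed by the equation $\mathrm{tow}_L(\kappa)=N$. For $L\ge2$ our bounds give the base of the exponential asymptotically whenever it is unbounded, which includes every fixed depth. For $L\ge\log^*N-O(1)$ they give the base only up to a constant factor. These are worst-case statements, and particular groups, such as the semi-regular ones, can be far cheaper.

## A. Proofs

The labels (F1)–(F5) refer to Appendix B.

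**Proof of Observation 1.1.** If $G=\mathrm{Eq}(\phi)$, then $\tau\in G_0$ exactly when $\phi_{\tau o}=\phi_o$ for all $o$. So $G_0$ is the product of the symmetric groups on the classes of equal components. ∎

**Proof of Observation 3.1.** For each unit $v$ beyond the first hidden layer, choose an expression $z_v=b_v+\sum_uW_{v,u}\sigma(z_u)$. Applying $g^{-1}$ to the expression for $z_{gv}$ gives

$$z_v=b_{gv}+\sum_uW_{gv,gu}\,\sigma(z_u).$$

Averaging over $g\in G$ ties the parameters and leaves every $z_v$ unchanged. For the first layer, argue in the same way with $x_u$ in place of $\sigma(z_u)$. ∎

The differentiation step in the next lemma is familiar from universality proofs such as that of Leshno et al. (1993).

**Lemma A.1.** *Let $\sigma$ be continuous and not a polynomial. Let $T\subset\mathbb R$ be finite, let $t_0\in T$, and let $\mu_1,\dots,\mu_k:T\to\mathbb R$ all be nonzero at $t_0$. Then some two-unit function $\psi$ has $\sum_t\mu_i(t)\psi(t)\ne0$ for every $i$.*

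**Proof.** By translation, assume $t_0=0$. Put $f_i(a,b)=\sum_t\mu_i(t)\sigma(at+b)$. It suffices to find two points $(a,b)$ such that no $f_i$ vanishes at both, since generic $\gamma_1,\gamma_2$ then work.

Let $Z$ be the set of points that have no neighborhood on which $\sigma$ is a polynomial. It is closed. It is nonempty, because a function on $\mathbb R$ that is locally a polynomial is a polynomial.

Suppose first that $Z$ contains an open interval $J$, and that some $f_i$ vanishes on an open rectangle in $\mathbb R\times J$. Apply $\prod_{t\in T\setminus\{0\}}(\partial_a-t\partial_b)$ in the sense of distributions. This kills each term with $t\neq0$ and leaves a nonzero multiple of $\sigma^{(|T|-1)}(b)$. So $\sigma$ is a polynomial on a subinterval of $J$, a contradiction. Hence the finitely many closed zero sets are nowhere dense in $\mathbb R\times J$, and one point avoids them all.

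Otherwise $Z$ is nowhere dense. Fix $b_0\in Z$ and choose $a$ with $at+b_0\notin Z$ for all $t\in T\setminus\{0\}$. On a small interval $J$ around $b_0$,

$$f_i(a,b)=\mu_i(0)\big(\sigma(b)-p_i(b)\big)$$

for polynomials $p_i$. Choose $b_1\in J$ at which distinct polynomials among the $p_i$ take distinct values. All $i$ with $f_i(a,b_1)=0$ then share one polynomial $p$. Since $b_0\in Z$, some $b_2\in J$ has $\sigma(b_2)\ne p(b_2)$. Take the points $(a,b_1)$ and $(a,b_2)$. ∎

**Proof of Proposition 3.2.** Fix $i$. For each $\pi\notin K_iK$ define

$$\mu_\pi(t)=\#\{z\in Kz_i: z(x^*)=t\}-\#\{z\in Kz_i:(\pi z)(x^*)=t\}.$$

At $t_0=z_i(x^*)$ the first count is positive. The second is zero, because $(\pi kz_i)(x^*)=t_0$ with $k\in K$ would force $\pi k\in K_i$. Lemma A.1 gives $\psi_i$ such that the $K$-invariant function $f_i=\sum_{z\in Kz_i}\psi_i(z)$ satisfies $(\pi f_i)(x^*)\ne f_i(x^*)$ for all $\pi\notin K_iK$.

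Taking inverses in the hypothesis gives $\bigcap_iK_iK=K$. So every $\pi\notin K$ is detected by some $f_i$, and a generic linear combination of the $f_i$ marks $K$. Absorb its coefficients into the $\psi_i$. ∎

**Proof of Theorem 3.4.** We track two quantities for a group $G$ of degree $n$.

The first is $\mathrm{ab}(G)$, the product of the orders of the abelian composition factors. It satisfies $\mathrm{ab}(G)=\mathrm{ab}(K)\,\mathrm{ab}(G/K)$ for $K\trianglelefteq G$. If $G$ has $r$ orbits, then $\mathrm{ab}(G)\le16^{n-r}$, by induction on $n$:

- If $G$ is intransitive, use the action on one orbit and the action of its kernel on the remaining points.
- If $G$ is transitive with $m$ nontrivial blocks, the action on the blocks contributes at most $16^{m-1}$. Its intransitive kernel contributes at most $16^{n-m}$.
- If $G$ is primitive and $n\ge2$, then by (F1) either $|G|\le16^{n-1}$, or $G\ge A_n$ with $n\ge5$ and $\mathrm{ab}(G)\le2$.

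The second quantity is

$$\Phi(G)=n-\sum_{\text{orbits }\Delta}\sqrt{|\Delta|}\in[0,n].$$

Splitting orbits can only decrease $\Phi$. Suppose that orbits $\Delta_i$, $i\in I$, are each divided into $m_i\ge2$ blocks of size $t_i$, and that $H\le G$ fixes all these blocks setwise. Then

$$\Phi(G)-\Phi(H)\ge\sum_{i\in I}(m_i-\sqrt{m_i})\sqrt{t_i}\ge\frac14\sum_{i\in I}m_i\sqrt{t_i}.\tag{2}$$

It suffices to prove, by induction on $|G|$, that $G$ has a standard subgroup of index at most $\mathrm{ab}(G)e^{16\Phi(G)}$. This is clear for $G=1$. Otherwise, in each orbit $\Delta_i$ with more than one point, choose a system of $m_i\ge2$ blocks of size $t_i\ge1$ on which $G$ induces a primitive group $P_i$.

Suppose $|P_i|\le\exp(4m_i\sqrt{t_i})$ for some $i$. The kernel $K$ of $G\to P_i$ has index at most $e^{16(\Phi(G)-\Phi(K))}$ by (2), and $\mathrm{ab}(K)\le\mathrm{ab}(G)$. Induction applied to $K$ finishes this case.

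So assume $|P_i|>\exp(4m_i\sqrt{t_i})$ for every $i$. By (F1) and the bound $|P_i|\le m_i^{m_i}$,

$$P_i\ge A_{m_i}\quad\text{and}\quad m_i>e^{4\sqrt{t_i}}>50\,t_i^2 .$$

Number the orbits so that $t_1$ is the largest of the $t_i$.

**I) Aligning the blocks.** Let $P\le\prod_iP_i$ be the group induced on all the blocks. Its derived subgroup $P'$ is a subdirect product of the $A_{m_i}$. By (F2), $P'$ has a direct factor $A\cong A_{m_1}$ that acts diagonally on the blocks of the orbits in some index set $I\ni1$, and trivially on all other blocks.

By (F3) we can number the blocks of each $\Delta_i$, $i\in I$, by $[m_1]$ so that $A$ acts identically on these numberings. The group $A$ consists of the elements of $P'$ that are trivial outside $I$, so it is normal in $P$. Since $A_{m_1}$ has trivial centralizer in $S_{m_1}$, all of $G$ acts identically on the numberings.

Let $T_j$ be the union of the $j$th blocks over $i\in I$. Then $G$ permutes $T_1,\dots,T_{m_1}$ and induces at least $A_{m_1}$ on them.

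**II) Lifting the alternating group.** By Bertrand's postulate there is an odd prime $p$ with $t_1<p\le2t_1+1$. Since $2p-1\le m_1$, the group $A$ contains two $p$-cycles that share exactly one index. Lift them to elements $g,h\in G$ of $p$-power order.

Every block has fewer than $p$ points, so a block fixed setwise by $g$ or $h$ is fixed pointwise by it. Hence the supports of $g$ and $h$ are unions of sets $T_j$ and meet in exactly one of them. By (F5), their commutator has order 3, permutes three of the $T_j$ cyclically, and fixes every other point. Conjugation gives such an element for any three indices.

Let $m\in\{m_1-1,m_1\}$ be odd. Take such elements for the triples

$$\{1,2,3\},\ \{3,4,5\},\ \dots,\ \{m-2,m-1,m\},$$

and use them in turn to identify $T_2,\dots,T_m$ with $T=T_1$. By (F4) they generate a group $D\cong A_m$. It acts on $\Sigma=T\times[m]$ through the second coordinate and fixes all other points.

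**III) Finding a wreath product.** Let $K\trianglelefteq G$ be the kernel of the action on $\{T_1,\dots,T_{m_1}\}$. Then $|G:KD|\le2m_1$. Each $k\in K$ acts on $\Sigma$ by a tuple $(k_1,\dots,k_m)\in\mathrm{Sym}(T)^m$. Let $\bar K$ be the group of these tuples. Let $E$ be the kernel of $K\to\bar K$, regarded as a group on the complement of $\Sigma$.

For $J\subseteq[m]$, let $K[J]\trianglelefteq K$ consist of the elements that fix every point outside $T\times J$. Let $R\le Q_0\le Q$ be the groups of first coordinates of $K[1]$, $K[1,2,3]$ and $K$, respectively. Both $R$ and $Q_0$ are normal in $Q$.

Conjugation by $D$ shows that $R$, $Q_0$ and $Q$ are also the groups of $j$th coordinates of $K[j]$, $K[j,j',j'']$ and $K$, for any distinct $j,j',j''$. In particular $G$ contains

$$H=(R\wr A_m)\times E,\qquad\text{and}\qquad |KD:H|=|\bar K:R^m|.$$

Commutators of $K[1,2,3]$ with $K[1,4,5]$ lie in $K[1]$, so $Q_0/R$ is abelian.

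Let $k\in K$, and let $\delta\in D$ be the 3-cycle $(j,j',j'')$. The element $k^{-1}\delta^{-1}k\delta$ lies in $K[j,j',j'']$ and has $j$th coordinate $k_j^{-1}k_{j'}$. So all coordinates of $k$ agree modulo $Q_0$. It follows that $\bar K\cap Q_0^m$ is a normal subgroup of $\bar K$ of index at most $|Q|$. The quotient $Y=(\bar K\cap Q_0^m)/R^m$ is abelian. Therefore

$$|G:H|\le2m_1|Q|\,|Y|,\qquad \mathrm{ab}(G)\ge\mathrm{ab}(E)\,\mathrm{ab}(\bar K)\ge\mathrm{ab}(E)\,\mathrm{ab}(R)^m\,|Y|.\tag{3}$$

**IV) Counting.** The group $Q$ preserves each $T\cap\Delta_i$, so

$$|Q|\le\prod_{i\in I}t_i!\le\exp\Big(\sum_{i\in I}t_i^2\Big)\le\exp\Big(\sum_{i\in I}m_i\Big).$$

Also $2m_1\le e^{m_1}$. Applying (2) to $R^m\times E\le K$ gives

$$2m_1|Q|\le\exp\big(16\,(\Phi(G)-m\Phi(R)-\Phi(E))\big).\tag{4}$$

Induction supplies standard subgroups $R_0\le R$ and $E_0\le E$. The standard group $(R_0\wr A_m)\times E_0$ has index $|G:H|\,|R:R_0|^m\,|E:E_0|$ in $G$. By (3) and (4), this is at most $\mathrm{ab}(G)e^{16\Phi(G)}$. ∎

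**Proof of Corollary 3.5.** Let $d=\lceil N/\kappa\rceil\ge\sqrt N$. In a standard subgroup of $S_N$, call a node *large* if its degree $m$ exceeds $d$. Large nodes have disjoint domains, since two nested ones would need more than $d^2\ge N$ points.

At each large node, divide $[m]$ into $q=\lceil m/d\rceil$ parts of size at most $d$, in the same way for all copies of the node. Replace $A_m$ by the product of the alternating groups on the parts. The result is a standard subgroup with node degrees at most $d$.

Each replacement costs an index of at most $2^qq^m$. We have $q\le1+m\kappa/N\le1+\kappa$. Also $q\le2m/d$, so the values of $q$ sum to at most $2\kappa$. The total cost is thus at most

$$4^\kappa\prod_{\text{large nodes}}q^m\le4^\kappa(1+\kappa)^N\le(8\kappa)^N.\tag{5}$$

With Theorem 3.4, this proves the first assertion.

For the second, put $\delta=1/(2C_0)$. Let $B_1,\dots,B_s$ be the 3-cycle classes of $G$, defined in (F4), that have more than $\delta N$ points. Then $s\le1/\delta$. Let $E$ be the pointwise stabilizer of their union, acting on the remaining $u$ points. The group $\prod_i\mathrm{Alt}(B_i)\times E$ has index at most $2^ss!=O(1)$ in $G$.

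Choose a standard $E_0\le E$ of index at most $C_0^u$, and perform the replacements above on $\prod_i\mathrm{Alt}(B_i)\times E_0$. Consider a large node of $E_0$ with degree $m$ and block size $t$.

- If $t=1$, then $G$ contains the alternating group on the domain of the node. Hence $m\le\delta N$ and $q\le1+\delta\kappa$.
- If $t\ge2$, then $q^m\le(\sqrt{1+\kappa})^{tm}$.

For large $\kappa$, both cases give $q^m\le(\kappa/C_0)^{tm}$. So the nodes of $E_0$ contribute at most $(\kappa/C_0)^u$ to the product in (5), and the $B_i$ contribute at most $(1+\kappa)^{N-u}$. The final index in $G$ is at most

$$O(1)\cdot C_0^u\cdot4^\kappa(\kappa/C_0)^u(1+\kappa)^{N-u}\le O(1)\cdot4^{\sqrt N}(1+\kappa)^N=((1+o(1))\kappa)^N.\qquad∎$$

**Proof of Claim 3.6.** Take all tuples of length 1 or 2, and for each node one tuple $((t,1),\dots,(t,m))$ with $t\in T$. There are at most $2N^2$ of these.

Say that $\pi$ *passes* $\alpha$ if $\pi\alpha$ is an even rearrangement of $h\alpha$ for some $h\in H$. This is equivalent to $\pi\in HK(\alpha)$. We show by induction on the construction of $H$ that a permutation passing all the chosen tuples lies in $H$.

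If $H$ is trivial, the tuples of length 1 force $\pi=1$. If $H$ is a direct product, they force $\pi$ to preserve the domain of each factor, and induction applies to the restrictions.

Let $H=R\wr A_m$. The pairs force $\pi$ to permute the blocks. The tuple of the top node forces this permutation of the blocks to be even. After multiplying $\pi$ on the left by an element of $H$, we may assume that it fixes every block. If $\alpha$ lies in one block, an element $h$ witnessing that $\pi$ passes $\alpha$ must fix that block, and so acts on it as an element of $R$. By induction, $\pi$ acts on each block as an element of $R$. ∎

**Proof of Proposition 3.7.** Take the tuples of Claim 3.6 with $d=d_{L-1}$, together with all their contiguous subtuples. Call this set $\mathcal T$, so $|\mathcal T|\le2N^4$.

**I) The functions.** For $1\le j<L$ and each $\alpha\in\mathcal T$ of length at most $d_j$, we construct a function $z_{j,\alpha}$ that marks $K_j(\alpha)$.

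Since $d_0=1$, the group $K_1(\alpha)$ is a pointwise stabilizer, and a linear form marks it.

For the step from $j$ to $j+1$, put $K=K_{j+1}(\alpha)$ and let $\beta$ range over the pieces that define it. These belong to $\mathcal T$ and have length at most $d_j$. Both $K$ and $K_j(\beta)$ lie in $K(\beta)$, so (1) gives $\bigcap_\beta KK_j(\beta)=K$. Proposition 3.2 now builds $z_{j+1,\alpha}$ from the $z_{j,\beta}$.

By (1) and Claim 3.6, $\bigcap_{\alpha\in\mathcal T}HK_{L-1}(\alpha)=H$. So Proposition 3.2 builds a function $z_H$ that marks $H$ from the $z_{L-1,\alpha}$. Since $GH=G$, it then builds a function $\phi$ that marks $G$ from $z_H$.

**II) The layers.** For $j<L$, let $F_j$ consist of the functions $a\,\pi z_{j,\alpha}+b$. Here $\pi\in S_N$, and $(a,b)$ is one of the at most $2|\mathcal T|$ pairs applied to $z_{j,\alpha}$ in the next step. Let $F_L$ consist of the functions $a\,gz_H+b$, where $g\in G$ and $(a,b)$ is one of the two pairs used in $\phi$. Observation 3.1 applies, and

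$$|F_L|\le2|G:H|,\qquad |F_j|\le8N^8\max_\alpha|S_N:K_j(\alpha)|\quad(j<L).$$

**III) The indices.** Let $\alpha$ have length $s\le d_j$ and put $d=d_{j-1}$. The number $q$ of pieces satisfies $q\le d_j$ and $qd\le s+d\le2d_j$. The alternating group on a piece of length $\ell$ has order at least $\ell!/2\ge d^\ell/(2e^{d})$. Hence

$$|S_N:K_j(\alpha)|\le(2e^d)^q(N/d)^s\le(2e^2)^{d_j}(N/d)^{d_j}.$$

Put $r=\mathrm{tow}_{L-j}(\kappa)\ge\kappa$. Then $d_j\le N/r+1$ and $N/d\le\kappa^r\le N$. So $(N/d)^{d_j}\le N\kappa^N$ and $(2e^2)^{d_j}\le15^{N/\kappa+1}$, which gives the stated bound. ∎

**Proof of Proposition 3.8.** The case $N=1$ being trivial, $w_L(N)$ is finite by Corollary 3.3 and by Proposition 3.7 with $H=1$.

Choose representatives $o_1,\dots,o_k$ of the output orbits. Let $P_i$ be the projection to $S_N$ of the stabilizer $G_{o_i}$. Take a $P_i$-network of depth $L$ and width at most $w_L(N)$ that computes some $f_i$ with $\mathrm{Eq}(f_i)=P_i$. Add constants to make the values $f_i(0)$ distinct.

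Define $\phi_{\tau o_i}=\pi f_i$ for $(\pi,\tau)\in G$. This is well defined and $G$-equivariant. For every output $o$, the stabilizer of $\phi_o$ in $S_N$ is the projection of $G_o$.

The set of pre-activations in a layer of the $i$th network is $P_i$-invariant, so it has at most $|Go_i|$ translates under $G$. Take the union of these translates over all $i$. By Observation 3.1, a $G$-network of width at most $Mw_L(N)$ computes $\phi$.

Now let $(\pi,\tau)\in\mathrm{Eq}(\phi)$. Evaluating at $x=0$ shows that $\tau$ preserves each output orbit. So $\tau o_1=\tau'o_1$ for some $(\pi',\tau')\in G$. Then $\pi f_1=\pi'f_1$, and hence $\pi\in\pi'P_1$. After multiplying by an element of $G$, we may assume that $\pi=1$.

Fix $o$ and choose $(\pi',\tau')\in G$ with $\tau'o=\tau o$. Then $\pi'\phi_o=\phi_{\tau o}=\phi_o$, so $(\pi',\tau'')\in G_o$ for some $\tau''$. The element $\tau'\tau''^{-1}\in G_0$ sends $o$ to $\tau o$. Thus $\tau$ preserves every orbit of $G_0$, and admissibility gives $\tau\in G_0$. ∎

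The next lemma uses Bochert's classical argument (Dixon and Mortimer, 1996, Section 3.3).

**Lemma A.2.** *For each $\varepsilon>0$, the following holds for all sufficiently large $m$. If $D\ge m^{2/3}$ and $K\le S_m$ has index less than $\big(m/((1+\varepsilon)D)\big)^m$, then $K\ge\mathrm{Alt}(B)$ for some set $B$ with $|B|\ge D$.*

**Proof.** Suppose that the 3-cycle classes $B_1,\dots,B_q$ of $K$ all have size less than $D$. Let $U$ be the set of remaining points. The group induced on $\bigcup_iB_i$ has order at most $q!\prod_i|B_i|!$. Its kernel $K_0$ acts faithfully on $U$ and contains no 3-cycle.

Let $X\subseteq U$ be a smallest set whose pointwise stabilizer in $K_0$ is trivial. Suppose $|X|>|U|/2$. Then some $g\ne1$ in $K_0$ fixes $U\setminus X$ pointwise. Choose a point $x$ moved by $g$. Some $h\neq1$ in $K_0$ fixes $X\setminus\{x\}$ pointwise, and $h$ must move $x$. The two supports meet only in $x$, so (F5) gives a 3-cycle in $K_0$, a contradiction. Hence $|X|\le|U|/2$, and

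$$|K|\le m^{|U|/2}\prod_i\big(m\,|B_i|!\big).$$

Put $D'=\lfloor D\rfloor$ and $\rho=\max\{m^{1/2},(6m)^{1/3},(m\,D'!)^{1/D'}\}$. The inequality $m\,b!\le\rho^b$ holds at $b=3$ and $b=D'$, so it holds between them by convexity of $\log b!$. Thus $|K|\le\rho^m$.

For large $m$, Stirling's formula gives $\rho\le(1+\varepsilon)D/e$, uniformly in $D\ge m^{2/3}$. Since $m!\ge(m/e)^m$, this contradicts the assumed bound on the index. ∎

**Proof of Proposition 3.9.** Write $2w=k^N$, so $k>1$. Each hidden pre-activation has at most $w$ images under $A_N$, and hence at most $k^N$ under $S_N$.

Say that a function *orients* a set $S$ with $|S|\ge2$ if its stabilizer in $\mathrm{Sym}(S)$ is $\mathrm{Alt}(S)$. The output orients $[N]$.

**I) One layer down.** Suppose that $z_v$ orients $S$, where $v\in V_{j+1}$ and $j\ge1$. We claim that for some $u\in V_j$, the stabilizer $K$ of $z_u$ in $\mathrm{Sym}(S)$ satisfies

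$$K\le\mathrm{Alt}(S),\qquad |\mathrm{Sym}(S):K|\le k^N.\tag{6}$$

The index bound holds for every $u$. If $z_u$ is fixed by an odd permutation of $S$, then the averages of $\sigma(z_u)$ over $\mathrm{Alt}(S)$ and over $\mathrm{Sym}(S)$ coincide. If this held for all $u\in V_j$, averaging the formula for $z_v$ over $\mathrm{Alt}(S)$ would show that $z_v$ is $\mathrm{Sym}(S)$-invariant. This proves the claim.

**II) All layers.** Fix $\varepsilon\in(0,1]$. Suppose that $\lambda\ge2$ and that the numbers $r_j=\mathrm{tow}_j(\lambda)$ satisfy

$$(1+\varepsilon)\,r_jk^{r_j}<r_{j+1}\quad(0\le j\le L-2),\qquad e\,r_{L-1}k^{r_{L-1}}\le r_L.\tag{7}$$

We show that $r_L\ge N$, which means $\lambda\ge\kappa_L(N)$, once $N$ is large in terms of $\varepsilon$. If $r_{L-1}>N^{1/3}$, then $r_L\ge2^{N^{1/3}}\ge N$. So assume $r_{L-1}\le N^{1/3}$.

We prove by induction on $j\le L-1$ that some pre-activation in layer $L+1-j$ orients a set $S$ of size $m\ge N/r_j$. The output gives the case $j=0$. For the step from $j\le L-2$, take $u$ and $K$ as in (6), and put

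$$D=mr_j/r_{j+1}\ge N/r_{j+1}\ge N^{2/3}\ge m^{2/3}.$$

By (7),

$$\left(\frac{m}{(1+\varepsilon)D}\right)^m>k^{r_jm}\ge k^N.$$

Since $m\ge N^{2/3}$ is large, Lemma A.2 gives $B\subseteq S$ with $|B|\ge N/r_{j+1}$ and $\mathrm{Alt}(B)\le K$. As $K$ contains no odd permutation, $z_u$ orients $B$. This completes the induction.

At $j=L-1$, apply (6) once more. Now $z_u$ is affine and is fixed by no transposition of $S$. Its coefficients on $S$ are therefore distinct, and $K=1$. So

$$(m/e)^m\le m!\le k^N\le k^{r_{L-1}m}.$$

It follows that $N\le r_{L-1}m\le e\,r_{L-1}k^{r_{L-1}}\le r_L$.

**III) Choosing $\lambda$.** Since $e^r\ge er$, the choice $\varepsilon=1$ and $\lambda=ek$ satisfies (7). Hence $k\ge\kappa_L(N)/e$, which is the first assertion.

Now let $L\ge2$ and $\kappa_L(N)\to\infty$, so that $N\to\infty$ and $k\to\infty$. Fix $\varepsilon\in(0,1]$ and take $\lambda=(1+2\varepsilon)k$. The condition in (7) for $j=0$ reads $(1+\varepsilon)k<\lambda$. For $j\ge1$ we have $r_j\ge\lambda$, so $(1+2\varepsilon)^{r_j}\ge e\,r_j$ once $k$ is large. This gives all the remaining conditions. Hence $k\ge\kappa_L(N)/(1+2\varepsilon)$ eventually, and $\varepsilon$ was arbitrary. ∎

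**Proof of Theorem 2.1.** Part 1 is Proposition 3.8. The lower bounds in parts 2 and 3 are Proposition 3.9.

For $L=1$ we have $\kappa=N$, and the upper bound follows from Corollary 3.3. For $L\ge2$ and $N\ge4$ we have $\kappa\le\kappa_2(N)\le\sqrt N$. Apply Proposition 3.7 to the subgroup supplied by Corollary 3.5. Both terms of the maximum are at most $(C\kappa)^N$ for an absolute constant $C$. Both are at most $((1+o(1))\kappa)^N$ as $\kappa\to\infty$. ∎

**Proof of Corollary 2.2.** For fixed $L$ we have $\kappa\to\infty$. Taking logarithms repeatedly in $N=\mathrm{tow}_L(\kappa)$ gives

$$\log^{(i)}N\sim\mathrm{tow}_{L-i}(\kappa)\log\kappa\qquad(1\le i\le L).$$

The ratio of the cases $i=L-1$ and $i=L$ is asymptotic to $\kappa$, which proves the first statement.

By Theorem 2.1, $w_L(N)=2^{O(N)}$ exactly when $\kappa$ is bounded. Suppose $\kappa\le B$ with $B\ge e$, and choose $c$ with $\mathrm{tow}_c(e)\ge B^2$. Induction gives $\mathrm{tow}_{j+c}(e)\ge B^2\,\mathrm{tow}_j(B)$ for all $j$, so $\log^*N\le L+c$.

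Conversely, if $\log^*N\le L+c$, then $N\le\mathrm{tow}_{L+c}(e)\le\mathrm{tow}_L(B)$ for $B=\mathrm{tow}_{c+1}(e)$. Hence $\kappa\le B$. ∎

## B. Background on Permutation Groups

We follow the terminology of Dixon and Mortimer (1996). The groups $\mathrm{Sym}(S)$ and $\mathrm{Alt}(S)$ fix all points outside $S$. The *support* of a permutation is the set of points it moves. A *block system* of a transitive group is an invariant partition, and the group is *primitive* if it has only the two trivial ones. A transitive group of degree at least 2 acts primitively on any system of maximal proper blocks. A subgroup of a direct product is *subdirect* if it projects onto every factor.

**(F1) Primitive groups** (Praeger and Saxl, 1980). A primitive group of degree $m$ that does not contain $A_m$ has order less than $4^m$.

**(F2) Subdirect products** (Scott, 1980). Let $P$ be a subdirect product of finitely many nonabelian finite simple groups. Then the factors can be partitioned so that $P$ is the direct product of one diagonal subgroup for each part. Each diagonal subgroup projects isomorphically onto every factor in its part and trivially onto the others.

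**(F3) Automorphisms.** For $m\ge7$, every automorphism of $A_m$ is conjugation by an element of $S_m$, and $A_m$ has trivial centralizer in $S_m$.

**(F4) 3-cycle classes.** A set of 3-cycles whose supports form a connected hypergraph on $B$ generates $\mathrm{Alt}(B)$. For a permutation group $K$, the supports of all its 3-cycles form a hypergraph. We call the connected components with at least three points the *3-cycle classes* of $K$. The group $K$ permutes these classes and contains the alternating group on each of them.

**(F5) Commutators.** Suppose the supports of $g$ and $h$ intersect in $X$, and $gX\cap X=hX\cap X=\emptyset$. Then $ghg^{-1}h^{-1}$ is the product of the disjoint 3-cycles $(x,gx,hx)$ over $x\in X$. This follows by direct evaluation, since $h$ fixes $g^{\pm1}x$ and $g$ fixes $h^{\pm1}x$.
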